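# ENTRYWISE TUCKER APPROXIMATION IN POLYNOMIAL TIME: A CONDITIONALLY SHARP TRADE-OFF FOR THREE-DIMENSIONAL ARRAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an $n\times n\times n$ array differ by at most $\varepsilon$, in every entry, from an array with Tucker ranks at most $r$. We ask how accurately it can be approximated in polynomial time when the output ranks may exceed $r$. A deterministic algorithm gives the entrywise error $77\sqrt r\,\varepsilon$ with ranks $O(r^4\log^4 2r)$. Our main result is that, unless NP has quasi-polynomial time algorithms, the exponent $1/2$ cannot be reduced with any polynomial bound on the ranks. Under the same assumption, the optimal exponent for output ranks $2^{r^\beta}$ is exactly $(1-\beta)/2$ for every fixed $0<\beta<1$. For arrays of fixed dimension $d\ge3$ and polynomially bounded ranks, the assumption implies that the optimal exponent lies between two positive multiples of $d$.

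**Key words.** multidimensional arrays, Tucker decomposition, Chebyshev norm, cross approximation, quasi-optimality, hardness of approximation

**AMS subject classifications.** 15A69, 65F55, 68Q17

## 1. Introduction

Large arrays of function values are often replaced by Tucker approximations, from which individual entries are later evaluated. Such an approximation should be accurate in every entry. This leads to the following problem: *given an array $\mathcal A=[a_{ijk}]$ known to have the form*

$$a_{ijk}=\sum_{i',j',k'=1}^{r}g_{i'j'k'}u_{ii'}v_{jj'}w_{kk'}+e_{ijk},\qquad |e_{ijk}|\le\varepsilon, \tag{1.1}$$

*compute an array with Tucker ranks at most $R$ that differs from $\mathcal A$ by at most $c\varepsilon$ in every entry.* Both $R$ and $c$ should depend on $r$ only.

In the Frobenius norm the analogous problem is solved by the higher-order SVD [2], with $R=r$ and $c=\sqrt3$. Entrywise bounds usually come from cross approximation. Oseledets, Savostianov, and Tyrtyshnikov [1] extended this technique from matrices to three-dimensional arrays and called $c$ the *deterioration coefficient*. They proved the existence of a cross approximation with entrywise error $O(r^3)$ times the best Frobenius error. They also proposed a nested heuristic, which selects a few slices and then compresses each of them. Here, as in [3] and the Chebyshev bounds of [4], both errors are measured entrywise. For $d$-dimensional Tucker approximation, a coefficient $O(r^d)$ is anticipated in [4].

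It is natural to ask whether the growth of $c$ is a defect of cross methods, which another algorithm could remove. For matrices, a polynomial increase of the rank is enough to make $c$ an absolute constant (Lemma 4.2). We show that three-dimensional arrays behave differently, and we determine the exponent of the loss. The lower bounds use a standard assumption.

*Hypothesis* (H). Some problem in NP cannot be solved in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

The table gives the results for deterministic polynomial time algorithms. The numbers $\alpha>0$, $0<\beta<1$, and $d\ge3$ are fixed, and $r$ is large.

| Dimension | Output ranks | Attainable $c$ | Unattainable $c$, under (H) |
|---|---|---|---|
| $3$ | polynomial in $r$ | $77\sqrt r$ | $r^{1/2-\alpha}$ |
| $3$ | $2^{r^\beta}$ | $O(r^{(1-\beta)/2}\sqrt{\log r})$ | $r^{(1-\beta)/2-\alpha}$ |
| $d$ | polynomial in $r$ | $O(r^{(d-2)/2})$ | $r^{\lfloor d/3\rfloor/12}$ |

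The lower bounds apply to algorithms that read the whole array and choose the factors in any way. In three dimensions they hold already for arrays of zeros and ones. The upper bounds come from a version of the nested scheme of [1] that uses linear and semidefinite programming. This version reads all entries and does not run in linear time.

The closest algorithmic results concern matrices. Following [5], Woodruff and Yasuda [6] obtained $c=O(\sqrt r)$ with $O(r\log n)$ columns. They showed that this exponent is optimal for approximations spanned by polynomially many columns, but that bound does not restrict other algorithms. Exact rank-one Chebyshev approximation is NP-hard [8]. For tensors in the Frobenius norm, increasing the canonical rank brings $c$ arbitrarily close to $1$ [7]. We know of no earlier lower bound for problem (1.1) that grows with $r$ and applies to all efficient algorithms.

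The closest hardness results concern parity equations and the maximization of a trilinear form over sign vectors [9, 10, 11]. They do not directly give hard arrays for (1.1). A system of equations prescribes only some entries, and the natural values of the others depend on its unknown solution. Our main task is to make *every* entry computable without that solution. We use Håstad's test [9], and products of equations followed by Hadamard encoding, as in [10, 12]. To these we add two devices from zero-knowledge proofs: random permutation of colors [13] and additive secret sharing.

## 2. Notations and definitions

**Definition 2.1.** The *Tucker ranks* of an array are the ranks of its unfoldings, that is, of the matrices whose rows are numbered by one index and whose columns are numbered by all the others. The *canonical rank* is the least number of outer products of vectors whose sum is the array. It bounds all Tucker ranks.

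**Definition 2.2.** The *Chebyshev norm* $\|\cdot\|_C$ of a vector, matrix, or array is the largest modulus of its entries. We write $E_r(\mathcal A)$ for the minimum of $\|\mathcal A-\mathcal T\|_C$ over real arrays $\mathcal T$ with all Tucker ranks at most $r$.

**Definition 2.3.** A *method with rank bound $R(r)$ and coefficient $c(r)$* is a deterministic algorithm that receives a rational $n\times\dots\times n$ array $\mathcal A$, an integer $r\le n$, and a rational $\varepsilon>0$. It runs in time polynomial in the bit length of the input. Whenever $E_r(\mathcal A)\le\varepsilon$, it returns a rational array $\mathcal X$ with Tucker ranks at most $R(r)$ and

$$\|\mathcal A-\mathcal X\|_C\le c(r)\varepsilon .$$

In asymptotic statements this is required only for sufficiently large $r$.

**Definition 2.4.** A *projection game* consists of a probability distribution on finitely many pairs of questions $(v,u)$, finite sets of answers $\Sigma_v,\Sigma_u$, and maps $\pi=\pi_{vu}:\Sigma_v\to\Sigma_u$. Its *value* is the maximal probability of $\pi(\sigma_v)=\sigma_u$ over all ways of assigning an answer to each question. Its *$t$-fold repetition* has $t$ independent pairs of questions, tuples of answers, and the product map. An answer may depend on the whole corresponding tuple of questions.

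Randomized answers do not increase the value. The lower bounds rest on two published results.

**Fact 2.5** (Petrank [16]). *There is $\gamma_0>0$ such that it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\gamma_0$ of the edges monochromatic.*

We call these two kinds of graphs *colorable* and *far*.

**Fact 2.6** (Rao [17]; in this form, Dinur and Steurer [18, Corollary 1.2]). *If a projection game has value at most $1-\gamma$, then its $t$-fold repetition has value at most $(1-\gamma^2/16)^t$.*

## 3. Hardness theory

We start from a system of linear equations over the field $\mathbb F_2$. It is constructed in Appendix A.

**Lemma 3.1.** *Fix an integer $p\ge1$. Given a graph with $N\ge2$ edges and an integer $D\ge1$, one can construct in time $N^{O(D)}$ equations $\Lambda_e(Z)=b_e$ over $\mathbb F_2$, with nonnegative weights summing to $1$. Each $\Lambda_e$ is a nonzero linear form involving at most $4^D$ variables. Moreover:*

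(a) *if the graph is colorable, there is a random assignment $Z$ under which each equation fails with probability at most $2^{-pD}$;*

(b) *if the graph is far, every assignment violates equations of total weight at least $8^{-D}$.*

It is essential that (a) holds for each equation, because the Chebyshev norm allows no exceptional entries.

**Theorem 3.2.** *Fix $0<\kappa<1$ and an integer $m\ge1$. There is a constant $K$ with the following property. Given a graph with a sufficiently large number $N$ of edges, one can construct in time $2^{(\log N)^{O(1)}}$ an $n\times n\times n$ array $\mathcal A$ of zeros and ones, where $n=2^L$ and $\log_2N\le L\le(\log N)^{O(1)}$, such that:*

(a) *if the graph is colorable, then for every $1\le r\le L^m$ some array of canonical rank at most $r$ lies within Chebyshev distance $K\sqrt{L/r}$ of $\mathcal A$;*

(b) *if the graph is far, then $E_R(\mathcal A)\ge1/3$ for all $R\le 2^{L^{1-\kappa}}$.*

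*Proof.* Choose an integer $p$ with $\kappa(p+2)\ge14$, put

$$D=\lceil\log_2\log_2N\rceil,\qquad t=2^{(p-1)D},\qquad L=2^{(p+2)D},$$

and take the system of Lemma 3.1.

*Step 1: splitting the variables.* Replace the vector $Z$ by three vectors $Z^1,Z^2,Z^3$, called shares. For each $e$, introduce variables $y_e^1,y_e^2,y_e^3$ and replace equation $e$ by four equations, each with a quarter of its weight:

$$y_e^s+\Lambda_e(Z^s)=0\quad(s=1,2,3),\qquad y_e^1+y_e^2+y_e^3+b_e=0. \tag{3.1}$$

We say that $y_e^s$ and the coordinates of $Z^s$ *belong to share $s$*. If all four equations hold, then $Z^1+Z^2+Z^3$ satisfies equation $e$. For a far graph, every assignment therefore violates weight at least $8^{-D}/4$.

Consider the game in which one question is a random equation of (3.1), drawn according to the weights, and the other is a uniformly chosen variable of that equation. The answers are a satisfying assignment of the equation and a value of the variable. The map is restriction. An equation has at most $2\cdot4^D$ variables, so for a far graph the value is at most $1-2^{-5D-3}$.

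Repeat this game $t$ times, using a separate copy of all variables in each coordinate. Now $v=(v_1,\dots,v_t)$ is a tuple of equations and $u=(u_1,\dots,u_t)$ is a tuple of variables. The set $\Sigma_v$ is a nonempty affine space over $\mathbb F_2$, and $\Sigma_u=\mathbb F_2^t$. By Fact 2.6, the value $\omega$ of the repeated game for a far graph satisfies

$$\omega\le\exp\bigl(-2^{(p-11)D-10}\bigr). \tag{3.2}$$

*Step 2: the array.* The first index runs over pairs $(u,f)$, where $f:\Sigma_u\to\mathbb F_2$ is affine. The second and third indices run over pairs $(v,g)$, where $g:\Sigma_v\to\mathbb F_2$ is affine. For each $(v,g)$, fix an affine form in the variables of $v$ that represents $g$, and denote it by the same letter.

Consider a position $((u,f),(v,g),(v',h))$ with $v=v'$. Let $e_l$ be the original equation from which $v_l$ was obtained. In $f+g+h$, substitute $\Lambda_e(Z^s)$ for every variable $y_e^s$, in each copy. The result is

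$$c_0+\sum_{l=1}^t\bigl(\lambda_{l1}(Z^{l,1})+\lambda_{l2}(Z^{l,2})+\lambda_{l3}(Z^{l,3})\bigr), \tag{3.3}$$

where $Z^{l,s}$ is share $s$ in copy $l$ and the $\lambda_{ls}$ are linear forms. Call the position *rigid* if $v=v'$ and $\lambda_{l1}=\lambda_{l2}=\lambda_{l3}$ for every $l$.

At a rigid position, the common form in copy $l$ is either $0$ or $\Lambda_{e_l}$. Indeed, from this copy $f+g+h$ involves only $u_l$ and the variables of $v_l$. If $v_l$ is one of the first three equations in (3.1), these variables belong to at most two shares, so one of the three forms is zero. If $v_l$ is the fourth equation, then $\lambda_{ls}\in\{0,\Lambda_{e_l}\}$ for each share $s$ to which $u_l$ does not belong.

Let $I$ be the set of $l$ for which the common form is $\Lambda_{e_l}$. Define the *parity* of the rigid position as $c_0+\sum_{l\in I}b_{e_l}$. Set the entry of $\mathcal A$ to $1$ at rigid positions of parity $0$, and to $0$ at all other positions. This definition uses no coloring of the graph.

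Each index has at most $N^{O(Dt)}2^{1+2t4^D}=2^{O(2^{(p+1)D})}$ values. For large $N$ this is at most $n=2^L$. We repeat slices to make all three sizes equal to $n$, which affects neither (a) nor (b). The construction takes time polynomial in $n$.

*Step 3: colorable graphs.* Independently in each copy, draw $Z$ as in Lemma 3.1(a), draw $Z^1,Z^2$ uniformly, and set

$$Z^3=Z+Z^1+Z^2,\qquad y_e^s=\Lambda_e(Z^s).$$

Also draw independent uniform signs $\zeta_v$. Evaluating the affine forms at this assignment, define

$$\varphi_{(u,f)}=(-1)^f,\qquad \psi_{(v,g)}=\zeta_v(-1)^g,\qquad \mathcal B=\mathbb E\,\varphi\otimes\psi\otimes\psi .$$

The entries of $\mathcal B$ with $v\ne v'$ vanish because of the signs $\zeta_v$. If $v=v'$, copy $l$ contributes to (3.3) the bit

$$(\lambda_{l1}+\lambda_{l3})(Z^{1})+(\lambda_{l2}+\lambda_{l3})(Z^{2})+\lambda_{l3}(Z).$$

This bit is uniform unless the three forms coincide. Since the copies are independent, $\mathcal B$ vanishes at every nonrigid position.

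At a rigid position of parity $b$, expression (3.3) equals $b$ unless one of the equations $e_1,\dots,e_t$ fails. The entry of $\mathcal B$ therefore differs from $(-1)^b$ by at most

$$2t\,2^{-pD}=2L^{-1/(p+2)}.$$

By Hermite interpolation, fix a real polynomial $P$ such that $P(0)=0$, $P$ vanishes to order $m(p+2)$ at $-1$, and $P-1$ vanishes to that order at $1$. Applying $P$ entrywise gives

$$\|\mathcal A-P(\mathcal B)\|_C=O(L^{-m}). \tag{3.4}$$

Let $\mathcal C$ be the convex hull of the outer products of three sign vectors. It contains $\mathcal B$ and is closed under negation and entrywise multiplication. Hence $P(\mathcal B)\in K_0\mathcal C$, where $K_0$ is the sum of the moduli of the coefficients of $P$.

Thus $P(\mathcal B)$ is the mean of a random rank-one array with entries $\pm K_0$. Average $r$ independent samples of it. By Hoeffding's inequality, the probability that some entry deviates from its mean by more than $3K_0\sqrt{L/r}$ is at most $2n^3e^{-9L/2}<1$. Together with (3.4) and $r\le L^m$, this proves (a).

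*Step 4: far graphs.* Draw $(v,u)$ from the repeated game. Draw $f$, $g$, and a bit $b$ uniformly and independently, and put $h=g+f\circ\pi+b$ as a function on $\Sigma_v$. Define a linear functional on arrays by

$$W(\mathcal X)=\mathbb E\,(-1)^b\,x_{(u,f),(v,g),(v,h)}.$$

Clearly $|W(\mathcal X)|\le\|\mathcal X\|_C$.

At a sampled position, the affine form $f+g+h+b$ involves only variables of $v$ and vanishes on $\Sigma_v$. It is therefore a sum of some of the left-hand sides of $v_1,\dots,v_t$. Under the substitution of Step 2, the first three left-hand sides in (3.1) become zero, and the fourth becomes $\sum_s\Lambda_e(Z^s)+b_e$. So the position is rigid and has parity $b$. Consequently,

$$W(\mathcal A)=1/2. \tag{3.5}$$

Next take real vectors $F,G,H$ with entries of modulus at most $1$. For $\sigma\in\Sigma_v$ put

$$\widehat G_v(\sigma)=\mathbb E_g\,G_{(v,g)}(-1)^{g(\sigma)},$$

and define $\widehat H_v$ and $\widehat F_u$ likewise. These are Fourier coefficients at distinct characters, so in each family the squares sum to at most $1$.

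Expand $H_{(v,\cdot)}$ in the characters of the group of affine functions on $\Sigma_v$. Averaging over $b$ retains only the characters equal to $-1$ at the constant function $1$. There are $|\Sigma_v|$ of them, namely $h\mapsto(-1)^{h(\sigma)}$. Hence

$$W(F\otimes G\otimes H)=\mathbb E_{(v,u)}\sum_{\sigma\in\Sigma_v}\widehat F_u(\pi\sigma)\widehat G_v(\sigma)\widehat H_v(\sigma).$$

By the Cauchy–Schwarz inequality,

$$W(F\otimes G\otimes H)^2\le\mathbb E_{(v,u)}\sum_\sigma\widehat F_u(\pi\sigma)^2\widehat G_v(\sigma)^2\le\omega. \tag{3.6}$$

The last inequality follows by answering the questions $u$ and $v$ independently with probabilities $\widehat F_u^2$ and $\widehat G_v^2$, assigning any remaining probability arbitrarily.

Finally, let $\mathcal X$ have Tucker ranks at most $R$. In a matrix of rank at most $R$, all rows are combinations of at most $R$ rows with coefficients of modulus at most $1$: take a basis of rows of maximal volume and use Cramer's rule. Applied to two unfoldings, this gives

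$$x_{ijk}=\sum_{a,a'}p_{ia}\,q_{ja'}\,x_{i_aj_{a'}k},\qquad |p_{ia}|,|q_{ja'}|\le1,$$

with at most $R^2$ terms. By (3.6), $|W(\mathcal X)|\le R^2\sqrt\omega\,\|\mathcal X\|_C$. If $\|\mathcal A-\mathcal X\|_C<1/3$, then (3.5) implies

$$\tfrac12\le\tfrac13+\tfrac43R^2\sqrt\omega .$$

But $\log_2R\le L^{1-\kappa}\le2^{(p-12)D}$, so $R^2\sqrt\omega\to0$ by (3.2). This is a contradiction for large $N$. ∎

**Corollary 3.3.** *Assume* (H)*, and fix $0<\beta<1$ and $\alpha>0$. There is no method for three-dimensional arrays with rank bound $2^{r^\beta}$ and coefficient $r^{(1-\beta)/2-\alpha}$, even for arrays of zeros and ones. In particular, no method with a polynomial rank bound has coefficient $r^{1/2-\alpha}$.*

*Proof.* Choose a rational $\kappa\in(0,1)$ with $\beta/(1-\kappa)<\beta+2\alpha$, and an integer $m\ge1/\beta$. Construct $\mathcal A$ by Theorem 3.2. Take an integer $r$ between $\frac12L^{(1-\kappa)/\beta}$ and $L^{(1-\kappa)/\beta}$, and a rational $\varepsilon$ between $K\sqrt{L/r}$ and twice that number. Run the supposed method.

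For a colorable graph the output has ranks at most $2^{L^{1-\kappa}}$, and its error is

$$O\Bigl(r^{\frac{\beta}{2(1-\kappa)}-\frac\beta2-\alpha}\Bigr)=o(1).$$

For a far graph no array with these ranks has error below $1/3$. Computing the ranks and the error of the output thus solves the problem of Fact 2.5 in time $2^{(\log N)^{O(1)}}$, contrary to (H). For the last assertion, take $\beta\le\alpha$ and apply the first with $\alpha/2$. ∎

The same proof excludes bounded-error randomized methods if (H) is assumed for randomized algorithms. In the hard instances $r$ is a power of $\log n$, so the corollary does not exclude algorithms whose running time is polynomial only for each fixed $r$.

## 4. The nested approximation method

In the algorithms and proofs of this section we scale the data so that $\varepsilon=1$. No complexity assumption is used.

### 4.1. How to select the rows

Let a rational matrix $A$ satisfy $\|A-T\|_C\le1$ for an unknown matrix $T$ of rank at most $r$. We need a few rows of $A$ that reproduce all the others with small coefficients. For an integer $1\le\nu\le r$ put

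$$\tau=\bigl\lceil6\sqrt{r/\nu}\,\bigr\rceil\le7\sqrt{r/\nu},\qquad Q=\binom{2r}{\nu}.$$

A row $a_i$ is *covered* by a set $S$ of rows if there are coefficients $c_{is}$ with

$$\sum_{s\in S}|c_{is}|\le\tau,\qquad\Bigl\|a_i-\sum_{s\in S}c_{is}a_s\Bigr\|_C\le1+\tau. \tag{4.1}$$

This is a linear feasibility problem.

**Algorithm 1 (Select).**

(0) Let $S$ be the set of at most $r$ rows given by Lemma B.1.

(1) If some row is not covered by $S$, add it to $S$ and repeat this step.

(2) Return $S$ and the coefficients in (4.1).

The analysis uses tensor powers as in Barvinok's approximation of convex bodies [14], and an ellipsoid update of the kind used by Khachiyan [19]. The case $\nu=1$ is close to the selection theorem of [6].

**Lemma 4.1.** *Under the above assumption on $A$, Algorithm 1 runs in polynomial time and selects $O(\nu Q\log2r)$ rows.*

*Proof.* A selected row is covered, so no row is added twice, and the time is polynomial. Suppose step (1) adds $m\ge1$ rows, and let $t_1,\dots,t_m$ be the corresponding rows of $T$. Let $K_p$ be the convex hull of the Chebyshev unit ball and of the rows of $T$ selected before the $p$th addition, taken with both signs.

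We have $t_p\notin\tau K_p$. Otherwise $t_p$ would be a combination of earlier rows of $T$ and one vector of the unit ball, with coefficients whose moduli sum to at most $\tau$. The same row coefficients would then satisfy (4.1). By separation, there is a linear functional $y_p$ with

$$y_p(t_p)>\tau,\qquad |y_p|\le1\ \text{ on }K_p.$$

By Lemma B.1, each row of $T$ lies within $6(r+1)^2+2r+1$ of a combination of the initial rows of $T$ with coefficients of modulus at most $2$. Therefore, for all $p$ and $q$,

$$|y_p(t_q)|\le6(r+1)^2+4r+1\le M:=29r^2 .$$

The vectors $x_p=t_p^{\otimes\nu}$ span a space of dimension $Q'\le\binom{r+\nu-1}{\nu}\le Q$. Choose coordinates in it, and let the vector $\phi_p$ represent the functional $y_p^{\otimes\nu}$. Then $\phi_p^\top x_q=y_p(t_q)^\nu$, and

$$(\phi_p^\top x_p)^2>(36r/\nu)^\nu\ge6(2er/\nu)^\nu\ge6Q.$$

Define the positive definite matrices

$$G=\sum_{q=1}^mx_qx_q^\top,\qquad G_0=\frac{G}{mM^{2\nu}},\qquad G_p=\Bigl(1-\frac1Q\Bigr)G_{p-1}+\frac1Qx_px_p^\top .$$

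The matrix $G_{p-1}$ is a convex combination of $G_0$ and the matrices $x_qx_q^\top$ with $q<p$. Hence $\phi_p^\top G_{p-1}\phi_p\le1$, and the Cauchy–Schwarz inequality gives $x_p^\top G_{p-1}^{-1}x_p\ge6Q$. It follows that

$$\frac{\det G_p}{\det G_{p-1}}=\Bigl(1-\frac1Q\Bigr)^{Q'-1}\Bigl(1-\frac1Q+\frac{x_p^\top G_{p-1}^{-1}x_p}{Q}\Bigr)\ge\frac6e>2 .$$

On the other hand, $G_m\preceq G$. Thus $2^m\le(mM^{2\nu})^Q$. Since $Q\le(2r)^\nu$, this yields $m=O(\nu Q\log2r)$. ∎

### 4.2. The two-dimensional method

Using row selection again inside each slice would multiply the error by a second factor $\tau$. To avoid this, we approximate the slices by semidefinite programming and dimension reduction. Lee and Shraibman [15] used this combination for sign matrices. Here it is applied to the residue left by Algorithm 1.

Two standard facts are needed. First, by John's theorem, the entries of a matrix $T$ of rank at most $\rho$ are inner products $(u_i,v_j)$ of vectors whose squared lengths are at most $\sqrt\rho\,\|T\|_C$; see [20]. Second, given $k\ge2$ vectors of squared lengths $O(g)$, where $g\ge1$, one can compute in deterministic polynomial time vectors of dimension $O(g^2\log k)$ whose inner products differ from the original ones by at most $1$. This is the deterministic Johnson–Lindenstrauss lemma [21], applied to sums and differences of the vectors.

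**Lemma 4.2.** *If a rational matrix $A$ lies within Chebyshev distance $1$ of a matrix $T$ of rank at most $r$, then one can compute in deterministic polynomial time a matrix $X$ of rank $O(r^3\log^32r)$ with $\|A-X\|_C\le9$.*

*Proof.* Algorithm 1 with $\nu=1$ gives a matrix $A_0$ of rank $O(r\log2r)$ with $\|A-A_0\|_C\le1+\tau$. Put $B=A-A_0$ and $T'=T-A_0$. Then

$$\|B-T'\|_C\le1,\qquad \operatorname{rank}T'\le\rho=O(r\log2r),\qquad\|T'\|_C\le M:=2+\tau=O(\sqrt r).$$

Greedily choose a maximal family of rows of $B$ with pairwise Chebyshev distances greater than $3$. The corresponding rows of $T'$ have distances greater than $1$ and lie in a ball of radius $M$ in a space of dimension at most $\rho$. By comparing volumes, there are at most $(2M+1)^\rho$ of them.

Choose columns in the same way, and let $\hat B$ be the submatrix at the intersection. Assign to each row and column of $B$ a chosen representative within distance $3$. Every entry of $B$ is then within $6$ of its representative entry in $\hat B$.

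Let $g=\lceil\sqrt\rho\,M\rceil$. The first fact, applied to $T'$, shows that there are vectors of squared lengths at most $g$ with $|(u_i,v_j)-\hat b_{ij}|\le1$. These conditions form a bounded semidefinite program for their Gram matrix. Solving it approximately, we find in polynomial time rational vectors of squared lengths at most $2g$ with $|(u_i,v_j)-\hat b_{ij}|\le2$.

The second fact now gives a matrix within distance $3$ of $\hat B$, of rank

$$O\bigl(g^2\rho\log(2M+1)\bigr)=O(r^3\log^32r).$$

Extend it to the size of $B$ by copying the representative rows and columns, and add $A_0$. The error is at most $3+6$. ∎

### 4.3. The three-dimensional algorithm

The two procedures are nested as in [1, Algorithm 2].

**Algorithm 2 (Nested3D).** Let $E_r(\mathcal A)\le1$, and let $A_1,\dots,A_n$ be the slices of $\mathcal A$ by the third index.

(0) Apply Algorithm 1, with parameter $\nu$, to the unfolding whose rows are these slices. Obtain $S$ and the coefficients $c_{ks}$.

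(1) For each $s\in S$, compute an approximation $X_s$ to $A_s$ by Lemma 4.2.

(2) Return the array whose $k$th slice is $\sum_{s\in S}c_{ks}X_s$.

**Theorem 4.3.** *Let $\mathcal A$ be a rational three-dimensional array with $E_r(\mathcal A)\le\varepsilon$, and let $1\le\nu\le r$. In deterministic polynomial time, Algorithm 2 computes an array $\mathcal X$ such that*

$$\|\mathcal A-\mathcal X\|_C\le77\sqrt{r/\nu}\;\varepsilon,$$

*and the canonical rank of $\mathcal X$ is $O\bigl(\nu\binom{2r}{\nu}r^3\log^42r\bigr)$.*

*Proof.* If an array has Tucker ranks at most $r$, then its unfoldings and slices have rank at most $r$. So Lemmas 4.1 and 4.2 apply. By (4.1), the error is at most $1+\tau+9\tau\le11\tau$. The canonical rank is at most $\sum_{s\in S}\operatorname{rank}X_s$. ∎

**Corollary 4.4.** *For three-dimensional arrays there are methods with*

(a) *rank bound $O(r^4\log^42r)$ and coefficient $77\sqrt r$;*

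(b) *rank bound $2^{r^\beta}$ and coefficient $O(r^{(1-\beta)/2}\sqrt{\log r})$, for every fixed $0<\beta<1$ and large $r$;*

(c) *rank bound $2^{O(r)}$ and coefficient $77$.*

*Under* (H)*, the exponents of $r$ in the coefficients of* (a) *and* (b) *cannot be decreased.*

*Proof.* Take $\nu=1$, $\nu=\lfloor r^\beta/(2\log_22r)\rfloor$, and $\nu=r$, respectively. The last assertion is Corollary 3.3. ∎

Both Theorem 3.2(a) and Theorem 4.3 bound the canonical rank. Corollaries 3.3 and 4.4 therefore remain true if canonical rank replaces the Tucker ranks throughout Definition 2.3.

## 5. More than three dimensions

In the Frobenius norm, the higher-order SVD has coefficient $\sqrt d$ in dimension $d$. Under (H), the entrywise loss has an exponent proportional to $d$.

**Theorem 5.1.** *Fix $d\ge3$ and consider $d$-dimensional arrays.*

(a) *There is a method with rank bound $O(r^{d+1}\log^{d+1}2r)$ and coefficient $11(49r)^{(d-2)/2}$.*

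(b) *Under* (H)*, there is no method with rank bound $2^{r^{1/d^2}}$ and coefficient $r^{\lfloor d/3\rfloor/12}$.*

*Proof.* (a) Select $O(r\log2r)$ slices by the last index with $\nu=1$, and approximate them recursively, ending with Lemma 4.2. This gives the rank bound. The error bounds satisfy $c_2=9$ and $c_d=1+\tau+\tau c_{d-1}$. Since $\tau\ge3$, we have $c_d+2\le\tau(c_{d-1}+2)$, and so $c_d\le11\tau^{d-2}$.

(b) Put $s=\lfloor d/3\rfloor$. Take $\mathcal A$ from Theorem 3.2 with $\kappa=1/2$ and $m=s^2+1$. Write $a(\xi)$ for its entry at $\xi=(i,j,k)$, and put $\theta=L^{-s}$. We combine $s$ copies of $\mathcal A$ by a majority vote, damping the positions where the vote is close.

Choose a prime $q$ between $L^{s+1}$ and $2L^{s+1}$. Associate with each of the $2^L$ indices a distinct polynomial over $\mathbb F_q$ of degree less than $L$ with coefficients $0$ and $1$. Let $J_{ii'}$ be the fraction of points where polynomials $i$ and $i'$ agree. The matrix $J$ has ones on the diagonal and entries in $[0,\theta]$ elsewhere. Its rank is at most $q^2$, as one sees by summing over the point and the common value.

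Let $\Phi$ be the multilinear polynomial in $s$ variables that agrees on $\{0,1\}^s$ with the indicator of $x_1+\dots+x_s\ge s/2$. For $\xi_l=(i_l,j_l,k_l)$ define

$$a'(\xi_1,\dots,\xi_s)=\Phi\bigl(a(\xi_1),\dots,a(\xi_s)\bigr)\prod_{l<l'}J_{i_li_{l'}}J_{j_lj_{l'}}J_{k_lk_{l'}}. \tag{5.1}$$

Let $\mathcal A'$ be this array, taken constant in the remaining $d-3s$ indices.

Suppose the graph is colorable. Then $\mathcal A$ has an approximation $\mathcal T$ of canonical rank at most $\rho=L^{s^2+1}$ with error at most $K\theta^{s/2}$. Let $\mathcal T'$ be given by (5.1) with $\mathcal T$ in place of $\mathcal A$. The polynomial $\Phi$ is multilinear, and each of the first $3s$ indices occurs in $s-1$ factors $J$. So the Tucker ranks of $\mathcal T'$ are at most

$$r:=(\rho+1)q^{2(s-1)}=O(L^{3s^2-1}).$$

Fix a position. Let $w$ of the numbers $a(\xi_l)$ equal $1$, and put $\Delta=|w-s/2|$. The polynomial $\Phi$ is constant on the Boolean points at Hamming distance less than $\Delta$ from $(a(\xi_l))_l$. Its mixed derivatives are alternating sums over subcubes, so those of positive order less than $\Delta$ vanish at this point. Replacing $\mathcal A$ by $\mathcal T$ therefore changes the first factor in (5.1) by $O(\theta^{s\Delta/2})$.

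At least $w(s-w)=s^2/4-\Delta^2$ pairs $\xi_l,\xi_{l'}$ are distinct, and each contributes a factor at most $\theta$ to the product in (5.1). As $\Delta\le s/2$, the error at this position is

$$O\bigl(\theta^{\,s^2/4+\Delta(s/2-\Delta)}\bigr)=O(L^{-s^3/4}).$$

Run the supposed method on $\mathcal A'$ with this error bound as $\varepsilon$. Its output has error

$$O(r^{s/12}L^{-s^3/4})=O(L^{-s/12})=o(1).$$

Restrict the output to $\xi_1=\dots=\xi_s$ and fix the remaining indices. The array $\mathcal A'$ restricts to $\mathcal A$. An array with Tucker ranks at most $R$ restricts to one with Tucker ranks at most $R^s$. For $R=2^{r^{1/d^2}}$ we have

$$\log_2R^s=s\,r^{1/d^2}=O(L^{1/3}),$$

because $d\ge3s$. For large $N$ we have thus computed an approximation to $\mathcal A$ with ranks at most $2^{\sqrt L}$ and error below $1/3$. For a far graph none exists. As in Corollary 3.3, this contradicts (H). ∎

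Corollary 3.3 also holds in every dimension $d>3$, by adding indices on which the array does not depend. The exact exponent for $d\ge4$ remains open. So does the exponent for $d=3$ when the output ranks may not exceed $r$: the lower bound applies to that case, but our upper bound does not.

## Appendix A. How to obtain the linear system

*Proof of Lemma 3.1.* Put $\delta=2^{-p-3}$. Consider the game whose questions are a random edge of the graph and a random endpoint of it. The answers are one of the six proper colorings of the edge and a color of the endpoint. For a far graph its value is at most $1-\gamma_0/2$. By Fact 2.6, a constant number of repetitions, depending on $p$, reduces this to at most $\delta$. In this appendix $(v,u)$ denotes a pair of questions of that repeated game.

For a colorable graph, fix a proper coloring and permute its colors uniformly and independently in each coordinate. This gives random answers with $\pi(\sigma_v)=\sigma_u$ for all pairs. Each $\sigma_v$ is uniform on $\Sigma_v$.

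*Håstad's forms* [9]. Introduce a variable $z_0$, and variables $z_{u,f}$ and $z_{v,g}$ for all functions $f:\Sigma_u\to\mathbb F_2$ and $g:\Sigma_v\to\mathbb F_2$. Draw $(v,u)$, and then draw $f$, $g$, and a bit $b$ uniformly. Draw $\mu:\Sigma_v\to\mathbb F_2$ with independent values, each equal to $1$ with probability $\delta$. Set

$$h=g+f\circ\pi+\mu+b,\qquad\lambda(z)=z_{u,f}+z_{v,g}+z_{v,h}+bz_0 .$$

There are $N^{O(1)}$ possible outcomes.

For a colorable graph, put $z_0=1$, $z_{u,f}=f(\sigma_u)$, and $z_{v,g}=g(\sigma_v)$. Then $\lambda(z)=\mu(\sigma_v)$. For each fixed outcome, the probability of $\lambda(z)=1$ is therefore the fraction of ones in $\mu$.

For a far graph, fix any $z$ with $z_0=1$. Let $\widehat F_u(S)$ and $\widehat G_v(S)$ be the Fourier coefficients of $f\mapsto(-1)^{z_{u,f}}$ and $g\mapsto(-1)^{z_{v,g}}$. They are indexed by subsets of $\Sigma_u$ and $\Sigma_v$, and their squares are probability distributions. Let $\pi_\oplus S$ be the set of points with an odd number of preimages in $S$. Fourier expansion gives

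$$\eta:=\mathbb E(-1)^{\lambda(z)}=\mathbb E_{(v,u)}\sum_{|S|\text{ odd}}\widehat F_u(\pi_\oplus S)\,\widehat G_v(S)^2(1-2\delta)^{|S|}.$$

By the Cauchy–Schwarz inequality and $(1-2\delta)^{2|S|}\le1/(4\delta|S|)$,

$$4\delta\eta^2\le\mathbb E_{(v,u)}\sum_{|S|\text{ odd}}\frac{\widehat F_u(\pi_\oplus S)^2\,\widehat G_v(S)^2}{|S|}. \tag{A.1}$$

Answer each question by drawing a set according to the squared coefficients and then a uniform element of it, answering arbitrarily if the set is empty. For odd $|S|$, the set $\pi_\oplus S$ is nonempty and each of its elements has a preimage in $S$. Hence the right-hand side of (A.1) is at most the success probability of these answers, which is at most $\delta$. Thus $\eta\le1/2$, and $\lambda(z)=1$ with probability at least $1/4$.

Now condition the distribution of $\lambda$ on the event that the fraction of ones in $\mu$ is at most $8\delta=2^{-p}$. By Markov's inequality, this discards probability at most $1/8$. For a far graph, every $z$ with $z_0=1$ still has $\lambda(z)=1$ with probability at least $1/8$. For a colorable graph, each remaining form equals $1$ at the random assignment with probability at most $2^{-p}$.

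*Products of the forms.* Let $Z$ be an array of variables with $D$ indices, each running over the names of the variables $z$, and fix $Z_{0\dots0}=1$. Draw $D$ independent forms from the conditioned distribution and take the equation

$$(\lambda_1\otimes\dots\otimes\lambda_D)(Z)=0,$$

weighted by the probability of this outcome. Write it as $\Lambda_e(Z)=b_e$. It has at most $4^D$ variables. The form $\Lambda_e$ is nonzero, since the variable indexed by the $D$ terms $z_{u,f}$ occurs with coefficient $1$.

For a colorable graph, let $Z$ be the outer product of $D$ independent random assignments $z^1,\dots,z^D$. The left-hand side equals $\prod_i\lambda_i(z^i)$, which proves (a).

For a far graph, fix $Z$. The vector $(Z_{x0\dots0})_x$ has zeroth coordinate $1$. So, with probability at least $1/8$, contracting the first index of $Z$ with $\lambda_1$ leaves an array whose entry at $(0,\dots,0)$ is again $1$. Repeating this argument $D$ times proves (b). ∎

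## Appendix B. The initial skeleton

The following is a constructive variant of the maximal-volume bound of [3].

**Lemma B.1.** *Let a rational matrix $A$ satisfy $\|A-T\|_C\le1$ with $\operatorname{rank}T\le r$. In polynomial time one can select at most $r$ rows of $A$ such that every row lies within Chebyshev distance $6(r+1)^2$ of a combination of them with coefficients of modulus at most $2$.*

*Proof.* Put $\vartheta=3(r+1)^2$. Give a square submatrix of order $s\le r+1$ the score $|\det|/\vartheta^s$. Start from the empty submatrix, whose score is $1$. Allow three moves: adding a row and a column, deleting a row and a column, and exchanging one row. Make a move whenever it more than doubles the score. All scores are at most $\max(1,\|A\|_C)^{r+1}$, so after polynomially many moves we stop at a nonsingular, possibly empty, submatrix $\hat A$.

Suppose its order is $r+1$. Since no deletion is possible, $\|\hat A^{-1}\|_C\le2/\vartheta$. For the corresponding submatrix $\hat T$ of $T$,

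$$\|\hat A^{-1}(\hat A-\hat T)\|_2\le2(r+1)^2/\vartheta<1.$$

Then $\hat T$ is nonsingular, which is impossible. So the order is at most $r$.

Let $C$ and $B$ consist of the columns and rows of $A$ through $\hat A$. Since no exchange is possible, Cramer's rule gives $\|C\hat A^{-1}\|_C\le2$. Since no addition is possible, the Schur complement formula gives $\|A-C\hat A^{-1}B\|_C\le2\vartheta$. ∎
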